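# The Densities for Which the Super-Radius Based Kernel Density Estimator Converges at a Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The super-radius based kernel density estimator (SRKDE) gives each sampling instance a bandwidth proportional to the distance to its $k$-th nearest neighbor. It was designed for a mean square error (MSE) of $O(n^{-2/3})$ in every dimension $m$. In this article, we determine all the densities for which it attains this rate throughout a connected open region, with no assumption on smoothness or tails. For $m=3,4$, the rate is attained exactly when $f^{1-2/m}$ is harmonic in the region. For $m\ge5$, it is attained exactly when $f$ is constant there or is a multiple of $\|x-x_*\|^{-m}$. Furthermore, for $m\ge5$ and a smooth positive density, optimal tuning yields the order $n^{-4/(m+4)}$, the order $n^{-8/(m+8)}$, or $O(\log n/n)$, and nothing in between. The reason is that the mean of the idealized estimator is covariant under Möbius transformations, and its bias coefficients are the $Q$-curvatures of a single conformal metric.

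**Keyterms:** variable kernel density estimation, nearest neighbor bandwidth, curse of dimensionality, Möbius transformation

## I. Introduction

Kernel density estimators with nearest neighbor bandwidths go back to Breiman, Meisel and Purcell [1]. Oyang et al. [2] combined such bandwidths with a kernel proportional to $\exp(-\|z\|^{2m}/2)$ and called the result the SRKDE. For the fixed-bandwidth form of their estimator, they proved an MSE of $O(n^{-2/3})$ at points where the density meets an analyticity condition. They then set the smoothing parameter of the SRKDE to the corresponding order, without analyzing its error. It is natural to ask for which densities the SRKDE itself attains this rate throughout a region.

To our knowledge, this question has not been considered. Devroye [3] proved that the estimator of [1] is $L_1$ consistent for all densities, without rates. Bias expansions for smooth densities and idealized, nonrandom bandwidth functions were given by Abramson [4], Hall [5], and Terrell and Scott [6]. The last of these works also shows that distant instances can invalidate such expansions. The rates in [7, 8] concern a modification of Abramson's square root law with a kernel pilot estimate, and the distribution-free lower bounds in [9] concern a fixed bandwidth. The SRKDE has dependent, unclipped bandwidths, and for fixed $k$ its implicit pilot estimate is not even consistent.

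In this article, the question is answered for every density and every $m\ge3$ (Theorem 7). For $m\ge5$, only constants and the functions $\gamma\|x-x_*\|^{-m}$ qualify. The second family comes from a symmetry. Bandwidths proportional to $f^{-1/m}$ are known to respect dilations [10], and we show that, in the mean, they also respect inversions. We also obtain matching upper and lower bounds for smooth densities outside the list (Theorem 6). In particular, with $k$ fixed, no density on $\mathbf R^m$ gives an integrated mean square error (IMSE) of smaller order than $n^{-4/(m+4)}$ (Theorem 8).

Section II presents the theorems and their proofs. Section III works out several examples, and Section IV concludes the article.

## II. The Convergence Rates of the SRKDE

In this section, we first exhibit the symmetry. We then analyze the bias and the variance, and finally derive the rates.

Let $m\ge3$, and let $s,s_1,\dots,s_n$ be independent with density $f$ and distribution $\mu$ on $\mathbf R^m$. Let $K(z)=c_m\exp(-\|z\|^{2m}/2)$ have integral 1, and put $K_b(z)=b^{-m}K(z/b)$. With $R_i$ the distance from $s_i$ to its $k$-th nearest neighbor among the other instances, the SRKDE is

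$$\hat f(x)=\frac1n\sum_{i=1}^nK_{\alpha R_i}(x-s_i),\qquad \alpha=(\beta/k)^{1/m}.\tag{1}$$

Thus $(\alpha R_i)^m$ is the quantity $\sigma_i$ of [2]. A *tuning* is a pair of deterministic sequences with $2\le k=o(n)$, $\beta\to\infty$ and $\beta=o(n)$. The choice in [2] is $\beta\asymp n^{2/3}$. We write

$$h=(\beta/n)^{1/m},\qquad r=(k/n)^{1/m},\qquad a_j=\frac1{(2j)!}\int z_1^{2j}K(z)\,dz>0,$$

so that $\alpha=h/r$. Let $MSE(x)=E(\hat f(x)-f(x))^2$ and $IMSE_A=\int_AMSE(x)\,dx$. Densities equal almost everywhere are identified, and pointwise statements refer to the continuous version. The letters $c,C$ denote positive constants independent of $n$, and inequalities are asserted for all large $n$.

For $0<p<1$, let $\rho(y,p)$ be the least $t$ with $\mu(B(y,t))=p$, and let $\tau(p)$ be the radius of a ball of volume $p$. By the Lebesgue differentiation theorem, for $\mu$-almost every $y$,

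$$\rho(y,p)/\tau(p)\to f(y)^{-1/m}\qquad(p\to0).\tag{2}$$

Put $P_i=\mu(B(s_i,R_i))$, and define $P_i^+$ likewise with the $(k+1)$-th neighbor. Then $R_i=\rho(s_i,P_i)$ almost surely. The pair $(P_i,P_i^+)$ is independent of $s_i$. It is distributed as $(P,P^+)$, the $k$-th and $(k+1)$-th order statistics of $n-1$ uniform variables, which we take independent of $s$. By the moments of the beta distribution, for each fixed $q\ge-1$,

$$E[P^q]\asymp E[(P^+)^q]\asymp(k/n)^q.\tag{3}$$

Furthermore, $L=\log(P^+/P)$ is exponential with mean $1/k$ and is independent of $P^+$. For fixed $p>0$, Hoeffding's inequality gives $\Pr(P>p)\le e^{-cn}$.

By (2), the idealized form of (1) has $\sigma_i=\sigma/f(s_i)$ for a constant $\sigma$. Its mean is

$$M_\sigma f(x)=\frac{c_m}{\sigma}\int f(y)^2\exp\left(-\frac{\|x-y\|^{2m}f(y)^2}{2\sigma^2}\right)dy.$$

**Theorem 1:** Let $f\ge0$ be measurable, let $\varphi$ be a Möbius transformation, and let $J=|\det\varphi'|$. Wherever $\varphi(x)$ is finite,

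$$M_\sigma\big[J^{1/2}\,f\circ\varphi\big](x)=J(x)^{1/2}\,(M_{\sigma'}f)(\varphi(x)),\qquad\sigma'=\sigma J(x)^{1/2}.$$

In particular, for $\gamma>0$, the functions $\gamma$ and $\gamma\|x-x_*\|^{-m}$ satisfy $M_\sigma f=f$ for every $\sigma>0$ (the latter at $x\ne x_*$).

**Proof:**
Möbius transformations satisfy $\|\varphi(x)-\varphi(y)\|^m=J(x)^{1/2}J(y)^{1/2}\|x-y\|^m$. Hence the left side equals

$$\frac{c_m}{\sigma}\int f(\varphi(y))^2\exp\left(-\frac{\|\varphi(x)-\varphi(y)\|^{2m}f(\varphi(y))^2}{2\sigma'^2}\right)J(y)\,dy,$$

and a change of variables gives the identity. Constants are reproduced because $\int K=1$. Inversion in the unit sphere about $x_*$ has $J^{1/2}=\|x-x_*\|^{-m}$, which gives the second family.

□

We call $f$ *flat* on an open set if it coincides there with one of these functions. The next theorem identifies the leading bias of the actual estimator for an arbitrary density.

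**Theorem 2:** For every density, every tuning and every $\phi\in C_c^\infty(\mathbf R^m)$,

$$E\int(\hat f-f)\phi=a_1\alpha^2E[\tau(P)^2]\int f^{1-2/m}\Delta\phi+o(h^2),$$

where $\alpha^2E[\tau(P)^2]\asymp h^2$.

**Proof:**
Let $H(y,b)=b^{-2}(K_b*\phi-\phi)(y)$. By the Taylor expansion, $H$ is bounded and tends to $a_1\Delta\phi(y)$ as $b\to0$. Since $K_b(z)\le Cb^2\|z\|^{-m-2}$, we also have $|H(y,b)|\le C(1+\|y\|)^{-m-2}$ for all $b>0$. The left side equals $\alpha^2E[\tau(P)^2Y_n]$, where

$$Y_n=\big(\rho(s,P)/\tau(P)\big)^2H\big(s,\alpha\rho(s,P)\big).$$

Both $P$ and $\alpha\tau(P)$ tend to 0 in probability. Therefore, by (2), $Y_n\to Y=a_1f(s)^{-2/m}\Delta\phi(s)$ in probability.

Next, take $D_0\ge1$ with $\mu(B(0,D_0))>1/2$, and let $D\ge D_0$ and $p\le1/2$. On $B(0,D)$ we have $\rho(y,p)\le2D$. For $t\le2D$, cover this ball by $C(D/t)^m$ cubes of diameter $t$. A cube containing a point with $\rho(y,p)>t$ has mass at most $p$. Accordingly, for all $\theta>0$,

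$$\mu\{y\in B(0,D):\rho(y,p)>\theta\tau(p)\}\le C(D/\theta)^m.$$

Since $m>5/2$, this gives $\int_{B(0,D)}(\rho/\tau)^{5/2}d\mu\le CD^{5/2}$. Summing over $D=2^jD_0$ and using the decay of $H$, we obtain $E[|Y_n|^{5/4}1_{P\le1/2}]\le C$.

Hence $Y_n1_{P\le1/2}\to Y$ in $L^{6/5}$. By Hölder's inequality and (3),

$$E\big[\tau(P)^2\,|Y_n1_{P\le1/2}-Y|\big]=o(r^2).$$

The event $P>1/2$ contributes at most $2\|\phi\|_\infty e^{-cn}=o(h^2)$ to the left side of the theorem. Since $Y$ is independent of $P$, the result follows.

□

For finer estimates we localize. Write $B_j=B(x_0,j\delta)$, and suppose that $f$ lies between two positive constants on a neighborhood of $\overline{B_4}$. Take $\chi\in C_c^\infty(B_3)$ with $0\le\chi\le1$ and $\chi=1$ on $B_2$. Take $p_0>0$ so small that $\rho(y,p_0)\le\delta$ on $B_3$. Define

$$b(y,p)=\alpha\rho(y,\min(p,p_0)),\qquad \hat g(x)=\frac1n\sum_{i=1}^n\chi(s_i)K_{b(s_i,P_i)}(x-s_i).$$

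Every statement about $\hat g$ refers to this setting. For $y\in B_3$, the function $t\mapsto\mu(B(y,t))$ is absolutely continuous with derivative $\asymp t^{m-1}$ for almost every $t\le\delta$. Hence $b(y,\cdot)$ is locally Lipschitz and, uniformly in $y\in B_3$ and almost every $p\in(0,1)$,

$$b(y,p)\asymp\alpha p^{1/m},\qquad|p\,\partial_pb|\le Cb.\tag{4}$$

**Theorem 3:** Whatever $f$ is elsewhere, uniformly in $x\in B_1$,

$$\big(E|\hat f(x)-\hat g(x)|^2\big)^{1/2}\le Ch^me^{-c(k/\beta)^2}+Ce^{-cn}=O(h^m).$$

**Proof:**
Let $\mathcal E$ be the event that all $P_i\le p_0$ and that $B_1$ contains at least $k$ instances. Its complement has probability at most $Ce^{-cn}$.

Compare the $i$-th terms of $\hat f(x)$ and $\hat g(x)$. If $s_i\notin B_2$, both kernels are at most $C\|x-s_i\|^{-m}\le C$. If $s_i\in B_2$, the terms agree unless $P_i>p_0$, and in that case both kernels are at most $C\alpha^{-m}\le Cn$. Thus $|\hat f(x)-\hat g(x)|\le Cn$ always, and it suffices to work on $\mathcal E$.

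On $\mathcal E$, only instances outside $B_2$ contribute to the difference. For these, $d_i=\|s_i-x\|\ge\delta$ and $R_i\le d_i+2\delta\le3d_i$. With $t_i=d_i^m/\sigma_i\ge3^{-m}k/\beta$, we have

$$K_{\alpha R_i}(x-s_i)=c_m\frac{\sigma_i}{d_i^{2m}}\,t_i^2e^{-t_i^2/2}\le C\,\frac\beta k\,e^{-c(k/\beta)^2}\,\frac{R_i^m}{d_i^{2m}}.$$

No point lies in more than $k$ of the balls $B(s_i,R_i/6)$. Otherwise the center of the largest such ball would have $k$ other instances within distance $R_i/3$. Furthermore, $d_i/2\le\|y-x\|\le3d_i/2$ for $y$ in the $i$-th ball. Therefore,

$$\sum_{s_i\notin B_2}\frac{R_i^m}{d_i^{2m}}\le Ck\int_{\|y-x\|\ge\delta/2}\frac{dy}{\|y-x\|^{2m}}\le Ck.$$

Since $\beta/n=h^m$, the result follows.

□

We turn to the variance. A lower bound needs an argument, because the fluctuations of the bandwidths might offset those of the instances.

**Theorem 4:**

(a) $Var[\hat g(x)]\le C/\beta$ uniformly on $B_1$.

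(b) For each $A\subset B_1$ of positive measure, $\int_AVar[\hat g]\ge c/\beta$.

(c) If $k$ is bounded, then for every density and every cube $Q$ with $\mu(Q)>0$, $\int_QVar[\hat f]\ge c/\beta$.

**Proof:**
Consider $T=n^{-1}\sum_iG(s_i,P_i)$ for a real or complex function $G$. We use the standard combination of two results. The Efron–Stein inequality [11] gives $Var[T]\le\sum_jE|T-T_j|^2$ whenever $T_j$ does not depend on $s_j$. Stone's lemma [12] states that, in the absence of distance ties, an instance is among the $k$ nearest neighbors of at most $C_mk$ others.

Let $T_j$ be the sum recomputed without $s_j$, keeping $k$ and the factor $1/n$. The deletion removes the $j$-th term and changes $P_i$ into $P_i^+$ for at most $C_mk$ indices $i$. Each $i$ is affected by exactly $k$ deletions. By the Cauchy–Schwarz inequality,

$$Var[T]\le\frac Cn\Big(E|G(s,P)|^2+k^2E|G(s,P^+)-G(s,P)|^2\Big).\tag{5}$$

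Suppose that $G$ is locally Lipschitz in $p$ and that $\int(|G|^2+|p\,\partial_pG|^2)\,d\mu\le\Lambda p^q$ for almost every $p$, where $q=-1$ or $q=4/m$. We have

$$|G(s,P^+)-G(s,P)|^2\le L\int_P^{P^+}|p\,\partial_pG(s,p)|^2\,\frac{dp}p.$$

The expectation of this is at most $\Lambda E[(P^+)^q]\,E[L^2e^L]$, and $E[L^2e^L]=2k/(k-1)^3\le16/k^2$. Therefore,

$$Var[T]\le C\Lambda(k/n)^q/n.\tag{6}$$

(a) Take $G(y,p)=\chi(y)K_{b(y,p)}(x-y)$. By (4), with $b_0=\alpha p^{1/m}$,

$$|G|+|p\,\partial_pG|\le C\chi(y)\,b_0^{-m}\exp\big(-c\|x-y\|^{2m}/b_0^{2m}\big).$$

Thus (6) applies with $\Lambda=C\alpha^{-m}$ and $q=-1$, and gives $C/\beta$.

(b) Let $Q\subset B_1$ be a cube of side $\ell$. Take $\psi\in C_c^\infty(Q)$ with $0\le\psi\le1$ and $\int\psi^2\ge|Q|/2$. Fix $\varepsilon>0$ and put

$$\phi_\xi(x)=\psi(x)e^{\mathrm i\xi\cdot x},\qquad\xi\in\frac{2\pi}\ell\mathbf Z^m,\qquad\frac\varepsilon{2h}\le\|\xi\|\le\frac\varepsilon h.$$

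For large $n$, $\|\nabla^2\phi_\xi\|\le2\varepsilon^2h^{-2}1_Q$. In what follows, the constants do not depend on $Q$ or $\varepsilon$, although the required size of $n$ may. We have

$$\int\hat g\,\phi_\xi=\frac1n\sum_i\phi_\xi(s_i)+T,\qquad G(y,p)=\chi(y)\big(K_{b(y,p)}*\phi_\xi-\phi_\xi\big)(y).$$

By the Riemann–Lebesgue lemma, the first term has variance $(\int f\psi^2-o(1))/n\ge c|Q|/n$, uniformly in $\xi$.

Since $\int zK(z)\,dz=0$, both $|K_b*\phi_\xi-\phi_\xi|$ and $|b\,\partial_b(K_b*\phi_\xi)|$ are bounded at $y$ by

$$b^2\int_0^1\!\!\int\|z\|^2K(z)\,\|\nabla^2\phi_\xi(y+tbz)\|\,dz\,dt\le Cb^2\varepsilon^2h^{-2}\,\mathcal M1_Q(y).$$

Here $\mathcal M$ is the Hardy–Littlewood maximal operator, which is bounded on $L^2$. By (4), we may apply (6) with $\Lambda=C\varepsilon^4r^{-4}|Q|$ and $q=4/m$. This gives $Var[T]\le C\varepsilon^4|Q|/n$.

Fix $\varepsilon$ small, independently of $Q$. The triangle inequality for standard deviations then gives $Var[\int\hat g\,\phi_\xi]\ge c|Q|/n$. There are at least $c|Q|h^{-m}$ frequencies $\xi$, so by Bessel's inequality,

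$$\int_QVar[\hat g]\ge\frac1{|Q|}\sum_\xi Var\Big[\int\hat g\,\phi_\xi\Big]\ge\frac{c|Q|}{\beta}.$$

With (a), we obtain $\int_AVar[\hat g]\ge(c|Q|-C|Q\setminus A|)/\beta$. It remains to take a small cube about a density point of $A$.

(c) Repeat the argument for $\hat f$, with $\psi$ chosen so that $\int f\psi^2>0$ and with $G(y,p)=(K_{\alpha\rho(y,p)}*\phi_\xi-\phi_\xi)(y)$. Now

$$|G(y,p)|\le C\min\big(1,\varepsilon^2\rho(y,p)^2/r^2\big).$$

By (2) and (3), $\rho(s,P^+)/r$ is bounded in probability. As $k$ is bounded, (5) shows that $\limsup_n\sup_\xi nVar[T]\to0$ as $\varepsilon\to0$. For small $\varepsilon$, each of the $\asymp h^{-m}$ coefficients therefore has variance at least $c/n$, and Bessel's inequality applies as before.

□

The next theorem is the source of the rigidity. Once the leading bias vanishes, two terms remain at the next order, one from the neighbor distances and one from the kernel. They are multiples of the same sum of squares, and for $m\ge5$ they have the same sign.

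**Theorem 5:** Let $f$ be positive and $C^\infty$ near $\overline{B_4}$, and let $p_0$ be sufficiently small. Put $\bar\tau=\tau(\min(P,p_0))$ and

$$u=f^{1-2/m},\qquad v=f^{-2/m},\qquad S=\nabla^2v-\frac{\Delta v}mI,\qquad\|S\|^2=\sum_{i,j}S_{ij}^2.$$

The following hold uniformly on $B_1$, and $E[\bar\tau^q]\asymp r^q$ for each $q>0$.

(a) $E\hat g-f=a_1\alpha^2E[\bar\tau^2]\,\Delta u+O(h^2r^2+h^4)$.

(b) If $u$ is harmonic, then

$$E\hat g-f=-\Big(\frac{a_1\alpha^2}{m+2}+(m-4)a_2\alpha^4\Big)E[\bar\tau^4]\,f\|S\|^2+o(h^2r^2+h^4).$$

(c) If $f$ is flat on $B_4$, then $|E\hat g-f|\le Ch^me^{-c(k/\beta)^2}$.

Moreover, if $u>0$ is harmonic and $S=0$ on a connected open set, then $f$ is flat there.

**Proof:**
The moments of $\bar\tau$ follow from (3) and $p_0P\le\min(P,p_0)\le P$.

Let $\bar f(y,t)$ be the average of $f(y+tz)$ over $\|z\|\le1$. It is smooth, even in $t$, and equal to $f+t^2\Delta f/(2(m+2))+O(t^4)$. The radius $t=\rho(y,p)$ solves $\tau(p)=t\bar f(y,t)^{1/m}$. By the inverse function theorem, for $y\in B_3$ and $p\le p_0$ we have $\rho=\tau w(y,\tau)$, where $w$ is smooth, positive and even in $\tau$. Inverting the series gives

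$$fw^2=u-\frac{\tau^2f^{-4/m}\Delta f}{m(m+2)}+O(\tau^4),\qquad fw^{2j}=f^{1-2j/m}+O(\tau^2).\tag{7}$$

These expansions may be differentiated in $y$.

We next derive a multivariate form of Hall's formula [5]. Let $F(y,z)=\chi(y)f(y)K_{w(y,\tau)}(z)$. Each $y$-derivative of $F$ decays rapidly in $z$, uniformly in $y$ and $\tau$. For a multi-index $\nu$, we have $\int z^\nu F(y,z)\,dz=\chi fw^{|\nu|}\int z^\nu K$. Expanding $F(x+\epsilon z,z)$ in its first argument and using the radial symmetry of $K$, we obtain, for $x\in B_1$ and all $\epsilon>0$,

$$\int\chi fK_{\epsilon w}(x-y)\,dy=\int F(x+\epsilon z,z)\,dz=\sum_{j=0}^Na_j\epsilon^{2j}\Delta^j(fw^{2j})(x)+O(\epsilon^{2N+2}).\tag{8}$$

The expectation of (8) at $\tau=\bar\tau$ and $\epsilon=\alpha\bar\tau$ is $E\hat g(x)$. Taking $N=1$ and using (7) proves (a).

For (b), put $\lambda=\Delta v/m$. Since $u=v^{1-m/2}$, the equation $\Delta u=0$ reads

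$$\|\nabla v\|^2=2\lambda v.\tag{9}$$

Hence $\Delta v^q=q(m+2q-2)\lambda v^{q-1}$ for every $q$. In particular,

$$f^{-4/m}\Delta f=m\lambda u,\qquad\Delta f^{1-4/m}=-(m-4)\lambda u.\tag{10}$$

Differentiating (9) gives $v\nabla\lambda=S\nabla v$. We take the divergence and use $\operatorname{div}S=(m-1)\nabla\lambda$ to get

$$v\Delta\lambda-(m-2)\nabla v\cdot\nabla\lambda=\|S\|^2.$$

Therefore,

$$\Delta(\lambda u)=u\Delta\lambda+2\nabla u\cdot\nabla\lambda=\frac uv\|S\|^2=f\|S\|^2.\tag{11}$$

Insert (7), (10) and (11) into (8) with $N=2$. This proves (b), with remainder $O(h^2r^4+h^4r^2+h^6)$.

If $S=0$ on a connected open set, then $v\nabla\lambda=S\nabla v$ shows that $\lambda$ is constant. If $\lambda=0$, then $v$ is constant by (9). Otherwise $\nabla v=\lambda(x-x_*)$ for some $x_*$, and (9) gives $v=\lambda\|x-x_*\|^2/2$. In both cases $f=v^{-m/2}$ is flat.

For (c), let $f_0$ be the flat function on $\mathbf R^m$ that agrees with $f$ on $B_4$. For $y\in B_3$ and $t\le\delta$, the mass of $B(y,t)$ is a strictly increasing function of $t$ alone if $f_0$ is constant, and of $t/\|y-x_*\|$ alone otherwise. Hence $b(y,P)^m=\sigma/f_0(y)$ exactly, where $\sigma$ does not depend on $y$ and $\sigma\le C(\beta/k)P$ by (4).

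Given $P$, the mean of a term of $\hat g(x)$ is thus the integral defining $M_\sigma f_0(x)$ with the factor $\chi$ inserted. By Theorem 1, the full integral equals $f(x)$. For $y\notin B_2$ we have $t=\|x-y\|^mf_0(y)/\sigma\ge c/\sigma$, and the integrand is $c_m\sigma\|x-y\|^{-2m}t^2e^{-t^2/2}$. Inserting $\chi$ therefore changes the integral by at most

$$C\sigma e^{-c/\sigma^2}\le C(\beta/k)P\,e^{-c(k/\beta)^2}.$$

Taking expectations proves (c).

□

The coefficients in (8) have a geometric meaning. At $\tau=0$ they are multiples of $\Delta^jf^{1-2j/m}$. For $2j\ne m$,

$$(-\Delta)^jf^{1-2j/m}=(m/2-j)\,f^{1+2j/m}\,Q_{2j},$$

where $Q_{2j}$ is the $Q$-curvature [13] of order $2j$ of the metric $f^{4/m}\|dx\|^2$. The metric is the same for every $j$. In this language, $u$ is harmonic when the scalar curvature vanishes. Identity (11) reflects the known fact that a scalar-flat metric has $Q_4\le0$, with equality everywhere only if it is Ricci flat (see, for example, [14]). The two flat families are those given by Liouville's theorem on conformal maps.

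We can now derive the rates. In Theorems 6 and 7, $U$ is a connected open set with $\mu(U)>0$, and upper bounds on the MSE are uniform on compact subsets of $U$. If $u=f^{1-2/m}$ is harmonic on $U$, the minimum principle shows that $f$ is positive and analytic there.

**Theorem 6:**

(a) Suppose that $u$ is not harmonic on $U$. Consider any tuning with bounded $k$, or any tuning at all if $f$ and $1/f$ are locally bounded on $U$. Then $IMSE_B\ge cn^{-4/(m+4)}$ for some closed ball $B\subset U$.

If $f$ is positive and $C^\infty$ on $U$, this bound holds on every subset of $\{\Delta u\ne0\}$ of positive measure, and $\beta\asymp n^{4/(m+4)}$ gives $MSE=O(n^{-4/(m+4)})$.

(b) Suppose that $m\ge5$, that $u$ is harmonic on $U$, and that $f$ is not flat on $U$. Then $IMSE_A\ge cn^{-8/(m+8)}$ for every tuning and every $A\subset U$ of positive measure. The choice $\beta\asymp n^{8/(m+8)}$, $k=O(\beta)$ gives $MSE=O(n^{-8/(m+8)})$.

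(c) Suppose that $f$ is flat on $U$. Then $\beta=n/\log n$ and $k=\lceil n/(\log n)^{1/4}\rceil$ give $MSE=O(\log n/n)$.

**Proof:**
(a) The function $u\le1+f$ is locally integrable. By Weyl's lemma and a partition of unity, there are a ball $B_1$ with $\overline{B_4}\subset U$ and a function $\phi\in C_c^\infty(B_1)$ such that $\int u\Delta\phi\ne0$. In particular, $\mu(B_1)>0$. Theorem 2 and the Cauchy–Schwarz inequality give $IMSE_{B_1}^{1/2}\ge ch^2$.

We also have $IMSE_{B_1}^{1/2}\ge c\beta^{-1/2}-Ch^m$. This follows from Theorem 4(c) when $k$ is bounded, and from Theorems 3 and 4(b) otherwise. Since $h^m=o(h^2)$ and $\beta=nh^m$, the two bounds yield

$$IMSE_{B_1}\ge c\Big(h^4+\frac1{nh^m}\Big)\ge cn^{-4/(m+4)}.$$

Now let $f$ be smooth and positive, and let $A\subset\{\Delta u\ne0\}$ have positive measure. Shrinking $A$, we may assume $A\subset B_1$ with $\overline{B_4}\subset U$. Theorems 3, 4(b) and 5(a) give $IMSE_A^{1/2}\ge c(h^2+\beta^{-1/2})-Ch^m$, and hence the same bound. Theorems 3, 4(a) and 5(a) give $MSE\le C(h^4+1/\beta)$, which proves the upper bound.

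(b) By the last assertion of Theorem 5, the analytic function $\|S\|^2$ is not identically zero. Hence it is positive almost everywhere on $U$. Again assume $A\subset B_1$. Both coefficients in Theorem 5(b) are positive, so

$$\|E\hat g-f\|_{L^2(A)}\ge c(h^2r^2+h^4).$$

Since $h^m=o(h^4)$, Theorems 3 and 4(b) give

$$IMSE_A\ge c\Big(h^8+\frac1{nh^m}\Big)\ge cn^{-8/(m+8)}.$$

For harmonic $u$, any $m\ge3$ and $k=O(\beta)$, we have $r=O(h)$. Theorems 3, 4(a) and 5(a) then give

$$MSE\le C\big(h^8+h^{2m}+1/\beta\big),\tag{12}$$

which proves the upper bound.

(c) Theorems 3, 4(a) and 5(c) give, for every tuning,

$$MSE\le C\big(h^{2m}e^{-c(k/\beta)^2}+1/\beta\big).\tag{13}$$

For the stated tuning, $(k/\beta)^2\ge(\log n)^{3/2}$, so the first term is negligible.

□

The following theorem answers the question raised in Section I.

**Theorem 7:** For an arbitrary density $f$, the following are equivalent.

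1. For some tuning with bounded $k$, $IMSE_B=O(n^{-2/3})$ on every closed ball $B\subset U$.
2. For every tuning with $\beta\asymp n^{2/3}$ and $k=O(\beta)$, $MSE=O(n^{-2/3})$ uniformly on compact subsets of $U$.
3. Either $m\in\{3,4\}$ and $f^{1-2/m}$ is harmonic on $U$, or $m\ge5$ and $f$ equals $\gamma$ or $\gamma\|x-x_*\|^{-m}$ on $U$, for some $\gamma>0$ and $x_*\notin U$.

If $f$ and $1/f$ are locally bounded on $U$, the words "with bounded $k$" may be deleted from statement 1.

**Proof:**
Clearly 2 implies 1. We have $4/(m+4)<2/3$ for $m\ge3$, and $8/(m+8)<2/3$ for $m\ge5$. Hence parts (a) and (b) of Theorem 6 show that either version of 1 implies 3. Finally, $\beta\asymp n^{2/3}$ gives $h^{2m}\asymp1/\beta\asymp n^{-2/3}$. Thus 3 implies 2, by (12) when $m\le4$ and by (13) when $m\ge5$.

□

No density can satisfy statement 3 on the whole space. For analytic densities, which form the setting of [2], the dimension-free rate fails at almost every point.

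**Theorem 8:**

(a) For every density and every tuning with bounded $k$, $IMSE_{\mathbf R^m}\ge cn^{-4/(m+4)}$.

(b) For every density that is analytic on $\mathbf R^m$ and every tuning, $\limsup_nn^{4/(m+4)}MSE(x)>0$ for almost every $x$.

**Proof:**
(a) A nonnegative harmonic function on $\mathbf R^m$ is constant, and a density is not. Hence Theorem 6(a) applies with $U=\mathbf R^m$.

(b) We have $f>0$ almost everywhere. Where $f>0$, the equation $\Delta u=0$ is equivalent to $mf\Delta f=2\|\nabla f\|^2$. If this analytic equation held on a set of positive measure, it would hold everywhere, and $f$ would be subharmonic. The mean value inequality on large balls would then force $f=0$. Thus $\Delta u\ne0$ almost everywhere.

If $n^{4/(m+4)}MSE(x)\to0$ on a set of positive measure, Egorov's theorem makes the convergence uniform on a bounded subset of positive measure within one component of $\{f>0\}$. This contradicts Theorem 6(a).

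□

The same proofs apply to the estimator of [1] with a Gaussian kernel. The factor $e^{-c(k/\beta)^2}$ becomes $e^{-c(k/\beta)^{2/m}}$, which affects only the logarithmic factors in Theorem 6(c).

## III. Examples

This section applies the theorems to specific densities. In Table 1, $U$ is a ball whose closure lies in the half-space $x_1>0$, and $f$ is arbitrary outside $U$.

Table 1: The best IMSE of the SRKDE on closed balls in $U$, over all tunings, for $m\ge5$.

| $f$ on $U$ | $f^{1-2/m}$ harmonic | Flat | Best IMSE |
|---|---|---|---|
| Finite Gaussian mixture | no | no | $\asymp n^{-4/(m+4)}$ |
| $\gamma x_1$ | no | no | $\asymp n^{-4/(m+4)}$ |
| $\gamma x_1^{m/(m-2)}$ | yes | no | $\asymp n^{-8/(m+8)}$ |
| $\gamma\lVert x\rVert^{-m}$ | yes | yes | $O(\log n/n)$ |

The second and fourth rows show that passing from fixed to variable bandwidths can either destroy or create a dimension-free rate. A fixed radial kernel reproduces the linear function $\gamma x_1$ exactly. For $\gamma\|x\|^{-m}$, whose Laplacian is $2m\gamma\|x\|^{-m-2}$, it has the usual second-order bias.

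The experiment in [2] applies the fixed-bandwidth form to a Gaussian mixture with $m=4$. For the SRKDE with $\beta\asymp n^{2/3}$, Theorems 3, 4(a) and 5(a) give $MSE(x)\asymp h^4\asymp n^{-1/3}$ at almost every point of such a mixture. The best tuning gives the order $n^{-1/2}$.

Finally, Theorem 6(b) does not extend to $m=4$. Let $d=(x_1^2+x_2^2+x_3^2)^{1/2}$. Let $f=\gamma d^{-2}$ on a closed ball that avoids the $x_4$-axis, and let $f=0$ elsewhere. This density is not flat, but for every $j\ge1$,

$$\Delta^jd^{\,j-2}=(j-1)(j-2)\cdots(-j)\,d^{-j-2}=0.$$

Thus every coefficient $\Delta^jf^{1-j/2}$ vanishes. For fixed $k$, (7) and (8) give $E\hat g-f=O(n^{-1/2}+h^{2N+2})$ for every $N$. Furthermore, $R_i^4\le CP_i$ for all $i$, so each distant term in the proof of Theorem 3 is at most $C_N(\alpha^4P_i)^N$. The bound in that theorem then improves to $O(h^{4N})$. Accordingly, for $0<\varepsilon<1$, the choice $\beta=n^{1-\varepsilon}$ gives $MSE=O(n^{-1+\varepsilon})$ inside the ball.

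## IV. Conclusion

This article determines the densities for which the SRKDE converges at $O(n^{-2/3})$ throughout a region. In five or more dimensions they are the constants and their images under inversion, and for these a suitable tuning comes within a logarithm of the parametric rate. Every other smooth positive density has one of two dimension-dependent optimal rates, according to whether $f^{1-2/m}$ is harmonic.

The results concern deterministic parameters with $k=o(n)$ and $\beta=o(n)$. For unbounded $k$, the lower bound in Theorem 6(a) requires $f$ and $1/f$ to be locally bounded. In dimensions 3 and 4, we have decided when the rate $n^{-2/3}$ is attained, but have not classified the densities that permit a faster one.
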